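# Sharp Limits of Hessian-Independent Convergence in Deterministic Event-Triggered Extremum Seeking for Nonconvex Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered Newton-based extremum seeking aims at a convergence speed that does not depend on the Hessian of the unknown map. This paper determines how far that aim can be met away from the extremum. We consider all deterministic controllers that monitor a noise-free output continuously, use a fixed sinusoidal dither or none, and update the input of an integrator subject to a dwell time. The maps are static and possibly nonconvex, have a Lipschitz Hessian and a strict-saddle margin $\mu>0$, and are searched in a known box. The margin bounds the curvature at the minimizers from below. With one or two inputs, a single controller converges exponentially to a local minimizer, with constants independent of the map. With $n\ge3$ inputs, no controller admits any convergence bound independent of $\mu$. Up to a factor $\ln^3(1/\mu)$, the optimal worst-case transient is of order $\mu^{-2/3}$ for $n=3$ and $\mu^{-3(n-2)/(n+1)}$ for $n\ge4$. A Newton-based controller attains these orders without knowing $\mu$. The lower bound holds for maps that have only one local minimizer and are exactly quadratic near it. If the output is read only at the update instants, the same statements hold with $n+1$ in place of $n$.

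**Keywords:** Extremum Seeking, Event-Triggered Control, Newton's Method, Nonconvex Maps, Fundamental Limits.

## 1. Introduction

Extremum seeking steers a plant toward its best operating point from measurements of performance alone. The idea goes back to Leblanc (1922), and its modern stability theory to Krstić and Wang (2000). The classical algorithm follows an estimated gradient, so it slows down when the map is flat. Newton-based algorithms (Moase et al., 2010; Ghaffari et al., 2012) also estimate the curvature and cancel it, which leaves the local rate in the hands of the designer.

In a networked loop, control updates are scarce. Event-triggered control watches the plant continuously and transmits only at selected instants (Tabuada, 2007). Rodrigues et al. (2025a) applied this principle to gradient-based extremum seeking. Later work obtained semi-global practical stability with a dwell time for strongly convex maps (Abdelgalil and Poveda, 2025), and a small-gain analysis for scalar maps (Rodrigues et al., 2026b).

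Our starting point is the event-triggered Newton-based scheme of Rodrigues et al. (2025b), extended to several inputs by Rodrigues et al. (2026a). It pursues two properties together: Hessian-independent convergence and a positive time between updates. Its analysis is local and uses a quadratic model. For a general map, however, the region in which that model is accurate shrinks with the Hessian. The dependence removed from the rate may therefore return in the time needed to find this region. One would like to know whether some better trigger or estimator can prevent this.

In this paper, we answer that question for deterministic controllers, exact measurements, and the possibly nonconvex maps of Section 2. For $n\le2$ inputs, the Hessian can be removed from the entire response. For $n\ge3$, it can be removed from the rate but not from the transient, and we find the exact exponent of the remaining dependence. We also show that, in these exponents, monitoring between updates is worth exactly one input.

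The closest earlier results concern the number of point evaluations needed to find a stationary point in fixed dimension (Vavasis, 1993; Bubeck and Mikulincer, 2020; Hollender and Zampetakis, 2023; Zhou et al., 2026). Three recent preprints, [P1]–[P3], determine optimal exponents for that problem. Such lower bounds do not constrain an event-triggered loop, which observes a whole curve per update. Our main contribution is a sharp lower bound against these observations. The sampled-data case follows from the same proof and serves as a benchmark; we claim no priority for its exponents.

Our search routines adapt the parallel trap and the cut-and-flow method of Bubeck and Mikulincer, the former as simplified by Hollender and Zampetakis. The lower bound uses an adversary that keeps the minimizer in unexplored territory, as in discrete local search (Llewellyn et al., 1989). It also borrows the binary merging of Bentley and Saxe (1980) and variable-scale smoothing in the manner of Whitney (1934).

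*Notation:* $|\cdot|$ is the Euclidean or operator norm, $B(x,r)$ is a closed ball, and $[p,q]$ is a segment. Boxes and cubes are closed and axis-parallel. The letters $c$ and $C$ denote positive constants that depend only on $n$ and may change between occurrences.

## 2. Problem Formulation

### 2.1 Closed Loop and Class of Maps

An unknown static map $Q:\mathbb R^n\to\mathbb R$ is to be minimized in the loop

$$y(t)=Q(\theta(t)),\qquad \theta(t)=\hat\theta(t)+S(t),\qquad S_i(t)=a_i\sin(\omega_i t),\tag{1}$$

$$\dot{\hat\theta}(t)=u_k\quad\text{for } t\in[t_k,t_{k+1}),\qquad t_0=0,\qquad t_{k+1}-t_k\ge\tau,\qquad \hat\theta(0)=0.\tag{2}$$

The dwell time $\tau>0$ and the frequencies $\omega_i>0$ are fixed. The designer chooses the amplitudes $a_i$, which may be zero. The input must remain in $W=[-2,2]^n$.

We call $x$ a *$\mu$-minimizer* if

$$|\nabla Q(x)|\le\mu^2\quad\text{and}\quad\nabla^2Q(x)\succeq-\mu I.$$

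This is the usual second-order notion of an approximate local minimum (Nesterov and Polyak, 2006). For $0<\mu\le1$, let $\mathcal Q_\mu$ be the class of $C^2$ maps satisfying the following assumptions.

**(A1)** $|\nabla^2Q(x)-\nabla^2Q(x')|\le|x-x'|$ for all $x,x'$.

**(A2)** $Q(0)\le Q(x)$ for all $x\notin(-1,1)^n$.

**(A3)** Every $\mu$-minimizer $x\in W$ satisfies $\nabla^2Q(x)\succeq\mu I$.

The unit constants in (A1) and (A2) fix the scales of input and output. Assumption (A3) is a strict-saddle condition in the sense of Ge et al. (2015). It quantifies the usual requirement that the Hessian $H^*$ at the extremum be nonsingular. By compactness, a map whose critical points in $W$ are nondegenerate satisfies (A3) for some $\mu$. No upper bound on the Hessian is imposed.

### 2.2 Admissible Controllers

**Definition 1.** A controller is a deterministic rule that assigns to each map a run of (1)–(2) with $\theta(t)\in W$.

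1. It is *event-triggered* if, for every $t$, changing the map outside a neighborhood of $\theta([0,t])$ changes neither the update times in $[0,t]$ nor the values $u_k$ sent at those times.
2. It is *sampled-data* if, for every $k$, changing the map outside a neighborhood of $\{\theta(t_0),\dots,\theta(t_k)\}$ changes none of $u_0,\dots,u_k,t_1,\dots,t_{k+1}$.

The first class allows every causal static, dynamic or periodic trigger that respects the dwell time. It allows any demodulator or Riccati filter, unlimited memory, and even exact knowledge of all derivatives along the trajectory. The second class is a subclass, and contains periodic and self-triggered sampling. We write

$$m=\begin{cases}n-2&\text{(event-triggered)},\\ n-1&\text{(sampled-data)},\end{cases}\qquad\qquad
\gamma(m)=\begin{cases}2/3,&m=1,\\ \dfrac{3m}{m+3},&m\ge2.\end{cases}\tag{3}$$

## 3. Newton-Based Design with Monitored Sweeps

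Our controllers measure only $y$, set $S=0$, and probe through $u$. During one hold interval of length $\tau$, the input can travel along any segment of $W$. In particular, $|u|\le4\sqrt n/\tau$. In this section, $m\ge1$.

### 3.1 Gradient and Hessian Estimates

For a cube $E$ of side $\delta$, let $P_E$ be the least-squares quadratic fit to $Q$ on the regular $3^n$-point grid of $E$. The fit is linear in the data and exact on quadratics. Taylor's theorem, (A1) and scaling therefore give a constant $C_0\ge1$ such that

$$|\nabla^i(Q-P_E)|\le C_0\delta^{3-i}\quad\text{on }E,\qquad i=0,1,2.\tag{4}$$

Consider a box with one side at most $\delta$ and all other sides at most $\ell$. To *scan* it at resolution $\delta$, cover it by one layer of such cubes and compute their models. The grid points lie on $C(1+\ell/\delta)^{n-2}$ parallel segments. A monitored loop needs two holds per segment, one to reach it and one to sweep it. A sampled-data loop needs one hold per point. In both cases the scan costs at most

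$$C(1+\ell/\delta)^m\quad\text{holds}.\tag{5}$$

Minimizing the models yields a point at which $Q$ is within $2C_0\delta^3$ of its minimum over the box. The same applies to $Q$ plus a known quadratic.

**Lemma 1.** *There are constants $r_0,C_1>0$, depending only on $n$, with the following property. For each $0<r\le r_0$, a search using at most $Cr^{-\gamma(m)}$ holds finds a $C_1r$-minimizer of any map satisfying (A1)–(A2). The point found is within distance $r$ of $[-1,1]^n$.*

*Proof.* See Appendix A.2. □

### 3.2 Control Law

**Definition 2.** Let $A=16(C_0+C_1^2)$. The controller has two stages.

1. For $r=r_0,r_0/2,\dots$, run the search of Lemma 1 and call its result $x_0$. Fit a model on the cube of side $r$ centered at $x_0$. Pass to the second stage as soon as this model's Hessian is at least $ArI$.
2. For $i=0,1,\dots$, put $e_i=r2^{-2^i}$, fit a model $P_i$ on the cube of side $2e_i$ centered at $x_i$, and set
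$$x_{i+1}=x_i-(\nabla^2P_i)^{-1}\nabla P_i(x_i).$$

Neither stage uses $\mu$.

## 4. Convergence Analysis and Fundamental Limits

**Theorem 1.** *Let $n\le2$. There is an event-triggered controller such that, for every $\mu\in(0,1]$ and every $Q\in\mathcal Q_\mu$, some local minimizer $\theta^*$ satisfies*

$$|\theta(t)-\theta^*|\le6\exp\Big(-\frac{t}{20\tau}\Big),\qquad t\ge0.\tag{6}$$

*For $n=1$, the controller is sampled-data.*

*Proof.* See Appendix A.1. □

The next theorem is our main result.

**Theorem 2.** *Let $n\ge3$ and $\gamma=\gamma(n-2)$.*

*(i) For every $\mu\in(0,1]$ and $Q\in\mathcal Q_\mu$, the controller of Definition 2 converges to a local minimizer $\theta^*$. For every $\lambda>0$,*

$$|\theta(t)-\theta^*|\le C_\lambda\exp\big(-\lambda(t-C\tau\mu^{-\gamma})\big),\qquad t\ge0,\tag{7}$$

*where $C_\lambda$ depends only on $n$ and $\lambda\tau$.*

*(ii) There are constants $c_n,h_n>0$ depending only on $n$, and constants $c_*,\mu_0>0$ depending only on $n$ and $\tau\max_i\omega_i$, with the following property. Let $\mu\le\mu_0$ and*

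$$0\le T\le c_*\,\tau\,\frac{\mu^{-\gamma}}{\ln^3(1/\mu)}.\tag{8}$$

*For every event-triggered controller, even one designed for this $\mu$ and $T$, there is a $C^\infty$ map $Q\in\mathcal Q_\mu$ with exactly one local minimizer $\theta^*$ such that*

$$|\theta(T)-\theta^*|\ge c_n,\qquad|\hat\theta(T)-\theta^*|\ge c_n.\tag{9}$$

*Near $\theta^*$, this map is exactly quadratic, with $H^*=h_n\mu I$.*

*Proof.* Part (i) is proved in Appendix A.3, and part (ii) in Appendices B and C. □

The error in (9) does not shrink with $\mu$. It therefore also obstructs practical convergence to any radius below $c_n$, whatever fixed dither is used. There is no conflict with local stability theorems, whose region of attraction may depend on $H^*$.

**Corollary 1.** *The following statement holds if and only if $n\le2$. There are an event-triggered controller and a function $\kappa(t)\to0$ such that, for every map in $\bigcup_\mu\mathcal Q_\mu$ and every $t$, the input $\theta(t)$ is within $\kappa(t)$ of a local minimizer.*

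*Proof.* For $n\le2$, use Theorem 1. For $n\ge3$, choose $T$ with $\kappa(T)<c_n$, and then choose $\mu\le\mu_0$ so small that (8) holds. This contradicts (9). □

## 5. Comparison with Sampled-Data Control

**Theorem 3.** *For sampled-data controllers and $n\ge2$, both parts of Theorem 2 hold with $\gamma=\gamma(n-1)$. Consequently, the statement in Corollary 1 holds for sampled-data controllers if and only if $n=1$.*

*Proof.* The appendices treat both values of $m$ in (3). The last assertion follows as in Corollary 1. □

The table lists the optimal exponent of $1/\mu$ in the worst-case transient.

| Number of inputs | 1 | 2 | 3 | 4 | 5 | $n\ge4$ |
|---|---|---|---|---|---|---|
| Event-triggered | 0 | 0 | 2/3 | 6/5 | 3/2 | $3(n-2)/(n+1)$ |
| Sampled-data | 0 | 2/3 | 6/5 | 3/2 | 12/7 | $3(n-1)/(n+2)$ |

The two rows differ by a shift of exactly one input. With two inputs, monitoring replaces an unbounded worst-case transient by the uniform estimate (6).

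The theorems also identify the source of the gain. The controller of Definition 2 updates at multiples of $\tau$, whereas the lower bound permits any timing that respects the dwell time. Thus the improvement in the exponent comes from observing the output between updates. Irregular timing can gain at most a further factor of order $\ln^3(1/\mu)$ in the worst case.

## 6. Conclusion

For deterministic, noise-free extremum seeking under (A1)–(A3), a dwell time is compatible with a fully Hessian-independent convergence bound exactly when there are at most two inputs. With more inputs, Newton steps give an arbitrarily fast exponential rate after a transient whose optimal length is now known up to logarithms. The difficult maps are nonconvex, and their construction depends on the controller being deterministic. The lower bound therefore makes no claim about convex maps or random dithers. We have not determined whether its logarithmic factor is necessary.

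## References

Abdelgalil, M. and Poveda, J.I. (2025). On event-triggered extremum seeking via standard and Lie-bracket averaging: A hybrid dynamical systems approach. arXiv:2512.09113.

Bentley, J.L. and Saxe, J.B. (1980). Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. *COLT*. arXiv:2001.02968.

Ge, R., Huang, F., Jin, C., and Yuan, Y. (2015). Escaping from saddle points: Online stochastic gradient for tensor decomposition. *COLT*.

Ghaffari, A., Krstić, M., and Nešić, D. (2012). Multivariable Newton-based extremum seeking. *Automatica*, 48.

Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. *COLT*. arXiv:2310.09157.

Krstić, M. and Wang, H.-H. (2000). Stability of extremum seeking feedback for general nonlinear dynamic systems. *Automatica*, 36.

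Leblanc, M. (1922). Sur l'électrification des chemins de fer au moyen de courants alternatifs de fréquence élevée. *Revue Générale de l'Électricité*.

Llewellyn, D.C., Tovey, C., and Trick, M. (1989). Local optimization on graphs. *Discrete Appl. Math.*, 23.

Moase, W.H., Manzie, C., and Brear, M.J. (2010). Newton-like extremum-seeking for the control of thermoacoustic instability. *IEEE Trans. Automat. Control*, 55.

Nesterov, Y. and Polyak, B.T. (2006). Cubic regularization of Newton method and its global performance. *Math. Program.*, 108.

Rodrigues, V.H.P., Oliveira, T.R., Hsu, L., Diagne, M., and Krstić, M. (2025a). Event-triggered and periodic event-triggered extremum seeking control. *Automatica*, 174, 112161.

Rodrigues, V.H.P., Oliveira, T.R., Krstić, M., and Tabuada, P. (2025b). Event-triggered Newton-based extremum seeking control. arXiv:2502.00930.

Rodrigues, V.H.P., Oliveira, T.R., Krstić, M., and Tabuada, P. (2026a). Event-triggered Newton extremum seeking for multivariable optimization. arXiv:2601.14416.

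Rodrigues, V.H.P., Oliveira, T.R., Krstić, M., and Jiang, Z.-P. (2026b). Small-gain analysis of robust event-triggered extremum seeking for scalar maps. arXiv:2611.25161.

Tabuada, P. (2007). Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Trans. Automat. Control*, 52.

Vavasis, S.A. (1993). Black-box complexity of local minimization. *SIAM J. Optim.*, 3.

Whitney, H. (1934). Analytic extensions of differentiable functions defined in closed sets. *Trans. Amer. Math. Soc.*, 36.

Zhou, H., Sugiyama, M., and Suzuki, T. (2026). Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds. arXiv:2610.02791.

[P1] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959.

[P2] Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.44190.

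[P3] Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. arXiv:2612.46252.

## Appendix A. Proofs of the Upper Bounds

### A.1 Proof of Theorem 1

We maintain a box $D$ and an interior point $x$ with $Q(x)\le\min_{\partial D}Q$. By (A2), we may start from $D_0=[-1,1]^n$ and $x=0$.

In each round, take the two cross-sections that divide a longest side of $D$ into thirds. They are segments or points, so four holds reveal $Q$ exactly on both. If their best point is strictly better than $x$, replace $x$ by it. Such a point cannot lie on $\partial D$. Now discard an outer third farthest from $x$. The point $x$ remains interior, and the invariant is preserved.

The boxes $D_j$ are nested, with diameter at most $2\sqrt2\,(2/3)^{\lfloor j/2\rfloor}$. Let $\theta^*$ be their common point. By the invariant, each box contains a local minimizer. Hence $\nabla Q(\theta^*)=0$ and $\nabla^2Q(\theta^*)\succeq0$, and (A3) makes $\theta^*$ a local minimizer.

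For $t\in[4j\tau,4(j+1)\tau]$, the input lies in $D_{\max\{j-1,0\}}$. Its distance from $\theta^*$ is thus at most $2\sqrt2\,(2/3)^{t/(8\tau)-3/2}$, which implies (6). □

### A.2 Proof of Lemma 1

Start again from $D=[-1,1]^n$ and $x=0$. Let $\ell$ denote the longest side of the current box. If $r_0$ is small, all the cubes used below lie in $W$.

*Case $m=1$.* We maintain the invariant of A.1 for a penalized map $\Psi$, initially equal to $Q$. Scan the two cross-sections at the resolution defined by $2C_0\delta^3=r^2\ell^2/36$. Measure $\Psi$ at the resulting approximate minimizer, and replace $x$ by that point if it is strictly better. Then $\Psi\ge\Psi(x)-r^2\ell^2/36$ on both cross-sections.

Discard an outer third farthest from $x$, and add $r^2|\cdot-x|^2$ to $\Psi$. The new face is at distance at least $\ell/6$ from $x$, so the invariant is restored.

Stop when $\ell\le r$. By (5), a round costs at most $C(\ell/r^2)^{1/3}$ holds. Since $\ell$ shrinks by $2/3$ every $n$ rounds, the total is at most $Cr^{-2/3}$.

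The final box contains an interior minimizer $x^*$ of $\Psi$. The distances from $x^*$ to the penalty centers are bounded by a geometric sequence, so $|\nabla Q(x^*)|\le Cr^2$. There are at most $C\ln(1/r)$ penalties, so $\nabla^2Q(x^*)\succeq-CrI$. Fit $P_E$ on a cube of side $r$ containing $D$, and return a minimizer of $|\nabla P_E|$ on $D$. By (4) and (A1), it is a $Cr$-minimizer.

*Case $m\ge2$.* A *regularized Newton step* at $x$ fits $P_E$ on the cube of side $2r$ centered at $x$. It then finds a minimizer $x^+$ of $P_E+17C_0r|\cdot-x|^2$ over $B(x,r)$. If $x^+$ is interior, the optimality conditions and (4) make it a $Cr$-minimizer, and the search ends. Otherwise (4) gives $Q(x^+)\le Q(x)-C_0r^3$, and we replace $x$ by $x^+$.

Let $D^r=D+[-r,r]^n$. We maintain the invariant that $x\in D$ and $Q\ge Q(x)$ on $D^r\setminus D$. It holds initially by (A2), and it prevents a decreasing step from leaving $D$.

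In each round, bisect a longest side by a hyperplane. Let $Z$ be the part of $D^r$ within distance $r$ of that hyperplane. Scan $Z$ at resolution

$$\delta=2r(1+\ell/r)^{m/(m+3)}.$$

Measure $Q$ at the resulting point and adopt it if it is strictly better than $x$; it then lies in $D$. Next take $\lceil2(\delta/r)^3\rceil$ regularized Newton steps. Unless the search has ended, we now have $Q(x)\le\min_ZQ$. The half of $D$ containing $x$ therefore satisfies the invariant.

A round costs at most $C(1+\ell/r)^{3m/(m+3)}$ holds. Once $\operatorname{diam}D<r$, the next step must end the search. Summing over the rounds gives $Cr^{-\gamma(m)}$. □

### A.3 Proof of (7)

If $r\le\mu/\max\{C_1,A+C_0\}$, then $x_0$ is a $\mu$-minimizer, and the test in Definition 2 succeeds by (A3) and (4). Summing the costs in Lemma 1 shows that the first stage lasts at most $C\tau\mu^{-\gamma(m)}$.

Whenever the test succeeds, (4) and (A1) give $\nabla^2Q\succeq(Ar/2)I$ on $B(x_0,r)$. Also $|\nabla Q(x_0)|\le C_1^2r^2$. Thus $Q>Q(x_0)$ on the boundary of $B(x_0,r/2)$, and there is a local minimizer $\theta^*$ with $|x_0-\theta^*|\le r/2=e_0$.

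Suppose $|x_i-\theta^*|\le e_i$. By (4), $\nabla^2P_i\succeq(Ar/4)I$ and $|\nabla P_i(\theta^*)|\le4C_0e_i^2$. Therefore

$$|x_{i+1}-\theta^*|\le\frac{16C_0e_i^2}{Ar}\le\frac{e_i^2}{r}=e_{i+1}.$$

Iteration $i\ge1$ takes at most $C$ holds, during which the input stays within $Ce_{i-1}$ of $\theta^*$. This doubly exponential decay and the boundedness of $W$ imply (7). □

## Appendix B. Construction of Smooth Maps

The adversary of Appendix C will work with nonsmooth functions. Here we convert them into smooth maps without creating additional local minima. The conversion must read very little data near each observed curve.

Fix $R\ge10^4$. A *landscape with sink $z$* is a lower semicontinuous function $w:\mathbb R^n\to[-R^3,\infty]$ such that:

- $w=\infty$ outside $B(0,R)$, and $w(z)=\min w\le0$;
- if $w(b)<\infty$ and $|b-z|>1$, then some $b'\in B(b,1)$ has $w(b')\le w(b)-1$.

Define

$$f(x)=\min_b\{w(b)+|x-b|^3\},\tag{10}$$

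and let $s(x)$ be the largest distance from $x$ to a minimizer in (10).

In this appendix, $\rho$ ranges over $1,2,4,\dots$. Put $\Lambda_\rho=\eta\rho\mathbb Z^n$, where $\eta\le n^{-1/2}$ is a constant chosen below. The *stencil* of a set $X$ is

$$\Pi(X)=\bigcup_{\rho\le R^2}\{p\in\Lambda_\rho:\operatorname{dist}(p,X)\le1601\rho\}.$$

**Lemma 2.** *There are constants $\eta,\nu\in(0,1)$ and $K,M,C_2\ge1$, depending only on $n$, and a rule assigning to each landscape a function $F\in C^\infty(\mathbb R^n)$, with the following properties.*

*(a) $\nabla^2F$ is $M$-Lipschitz, and $F(x)\ge F(0)$ for $|x|\ge C_2R$.*

*(b) $F(x)=F(z)+K|x-z|^2/2$ on $B(z,1)$, and $F$ has no $\nu$-minimizer outside this ball.*

*(c) Let $X\subset B(0,R^2)$. Suppose two landscapes have the same $f$ and $s$ on $\Pi(X)$, and both sinks are at distance greater than $31$ from $X$. Then their functions $F$ agree near $X$.*

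The proof occupies B.1–B.5.

### B.1 A Local Length Scale

Keeping a farthest minimizer in (10) fixed, we obtain, with $h=|x'-x|$,

$$f(x')\le f(x)+(s(x)+h)^3-s(x)^3\le f(x)+3h(s(x)+h)^2.\tag{11}$$

If instead $x'$ is closer than $x$ to that minimizer by at least $h\ge0$, then

$$f(x')\le f(x)-h\,s(x)^2.\tag{12}$$

Call a pair $(p,\rho)$ *steep* if $p\in\Lambda_\rho$ and $s(p)\ge10^4\rho$. Define

$$\sigma(x)=\max\Big\{1,\ \sup_{(p,\rho)\text{ steep}}\big(\rho-\tfrac16|x-p|\big)\Big\},\qquad v=f-400\sigma^3.\tag{13}$$

Since $z$ minimizes $w$, we have $s(p)\le|p-z|$. Consequently,

$$(p,\rho)\text{ steep and }|p-x|\le406\rho\quad\Longrightarrow\quad\rho\le|x-z|/9000.\tag{14}$$

Only finitely many terms of the supremum in (13) are therefore positive. The function $\sigma$ is $\frac16$-Lipschitz, and $\sigma(x)\le\max\{1,|x-z|/9000\}$.

We claim that $s\le C\sigma$. Suppose $s(x)\ge(3\cdot10^4+9)\rho$. Move from $x$ by $2\rho$ toward a farthest minimizer, and choose $p\in\Lambda_\rho$ within $\rho$ of the point reached. By (12) at $x$ and (11) at $p$,

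$$\rho\, s(x)^2\le f(x)-f(p)\le9\rho\,(s(p)+3\rho)^2.$$

Hence $(p,\rho)$ is steep, and $\sigma(x)\ge\rho/2$. Taking the largest such $\rho$, or using $\sigma\ge1$ if there is none, proves the claim. Applying (11) in both directions now gives

$$|v(x')-v(x)|\le Ch(\sigma(x)+h)^2,\qquad h=|x'-x|,\tag{15}$$

with $C$ independent of $\eta$.

### B.2 Descent at the Local Scale

We show that every $x$ with $|x-z|>22$ has a point $x^+$ satisfying

$$|x^+-x|\le121\sigma(x),\qquad\sigma\ge\tfrac56\sigma(x)\text{ on }[x,x^+],\qquad v(x^+)\le v(x)-\sigma(x)^3.\tag{16}$$

Write $\bar\sigma=\sigma(x)$. If $s(x)\ge21\bar\sigma$, move by $\bar\sigma$ toward a farthest minimizer. Then (12) gives $v(x^+)\le f(x^+)\le v(x)+(400-441)\bar\sigma^3$.

Suppose now that $s(x)<21\bar\sigma$. There are three cases.

1. *$\bar\sigma=1$.* A minimizer $b$ in (10) has $|b-z|>1$. Take $b'$ from the definition of a landscape and set $x^+=x+b'-b$. Then $f$ falls by at least $1$, and $\sigma$ cannot decrease.

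2. *$\bar\sigma=\rho-|x-p|/6$ for a steep pair with $\rho\ge21\bar\sigma$.* Move by $120\bar\sigma$ toward $p$. Then $\sigma\ge\bar\sigma$ along the way, and $\sigma(x^+)\ge21\bar\sigma$. By the first inequality in (11),
$$v(x^+)-v(x)\le(141^3+400-400\cdot21^3)\bar\sigma^3\le-\bar\sigma^3.$$

3. *$\bar\sigma=\rho-|x-p|/6$ for a steep pair with $\rho<21\bar\sigma$.* Here $|x-p|\le120\bar\sigma$ and $s(p)\ge10^4\bar\sigma$. Obtain $x^+$ by moving from $p$ by $\bar\sigma$ toward its farthest minimizer. By (11)–(12),
$$v(x^+)-v(x)\le(141^3+400-10^8)\bar\sigma^3\le-\bar\sigma^3.$$
The segment $[x,x^+]$ lies within $\bar\sigma$ of $[x,p]$, on which $\sigma\ge\bar\sigma$.

Together with the Lipschitz bound on $\sigma$, this proves (16).

### B.3 A Semiconcave Interpolant

A *node* is a point $p$ such that $p\in\Lambda_\rho$ and $\sigma(p)\le4\rho$ for some $\rho$. Every $x$ is within $\eta\sqrt n\,\sigma(x)$ of a node, as one sees by choosing $\rho\le\sigma(x)<2\rho$.

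A *link* is an ordered pair of nodes $(p,q)$ such that either $p=q$, or

$$|q-p|\le130\sigma(p),\qquad\sigma\ge\tfrac12\sigma(p)\text{ on }[p,q],\qquad v(q)\le v(p)-\tfrac12\sigma(p)^3.$$

Fix $\eta$ small. By (15)–(16), rounding $p^+$ to a node produces a nontrivial link from every node $p$ with $|p-z|>22$.

Let $\Phi(\xi)=|\xi|^2/(1-|\xi|^2)$ for $|\xi|<1$, and $\Phi=\infty$ otherwise. For a link and $t\in[0,1]$, put $p_t=(1-t)p+tq$ and define the *piece*

$$\pi(x)=(1-t)v(p)+t\,v(q)+\sigma(p_t)^3\,\Phi\Big(\frac{x-p_t}{\sigma(p_t)}\Big).\tag{17}$$

Let $g$ be the pointwise minimum of all pieces. If a piece is finite at $x$, then $\sigma(p)$ and $\sigma(p_t)$ are comparable to $\sigma(x)$, and its link lies within $C\sigma(x)$ of $x$. Only finitely many links qualify, so the minimum is attained. By (15), the values $v(p)$ and $v(q)$ are within $C\sigma(x)^3$ of $v(x)$.

The trivial link at a nearest node gives $g(x)\le v(x)+C\sigma(x)^3$. Hence $\Phi\le C$ for every piece that is active at $x$, so its argument has norm at most $1-c$. It follows that, on a ball $B(x,c\sigma(x))$, the function $g$ is a minimum of smooth functions satisfying

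$$|\nabla\pi|\le C\sigma(x)^2,\qquad|\nabla^2\pi|\le C\sigma(x).\tag{18}$$

Next, if $|x-z|>23$, some piece active at $x$ satisfies

$$|\nabla\pi(x)|\ge c_0\sigma(x)^2,\tag{19}$$

with $c_0>0$ depending only on $n$. To see this, suppose first that the center $p_t$ of an active piece is an endpoint of its link. That node is farther than $22$ from $z$, since otherwise its scale would be $1$ and we would have $|x-z|<23$. The same piece therefore occurs at $t=0$ on a nontrivial link.

We may thus assume that the link is nontrivial and $t<1$. Put $\xi=(x-p_t)/\sigma(p_t)$. As $t$ increases, the affine part of (17) falls at rate at least $c\sigma(x)^3$. If $|\xi|\le1/2$, the last term rises at rate at most $C|\xi|\sigma(x)^3$. Minimality forces $|\xi|\ge c$, which gives (19).

### B.4 Smoothing

Let $\phi$ be a smooth, radial, radially nonincreasing probability density supported in $B(0,1)$, and let $\phi_h=h^{-n}\phi(\cdot/h)$. The function $\mathbf 1_{\{\rho/2\le\sigma\le4\rho\}}*\phi_\rho$ equals $1$ where $\rho\le\sigma\le2\rho$, and vanishes unless $\rho/3\le\sigma\le5\rho$. Dividing these functions by their sum gives a smooth partition of unity $\psi_\rho$, with bounded overlap and $|\nabla^i\psi_\rho|\le C\rho^{-i}$ for $i\le3$.

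For a small constant $\zeta>0$, set

$$g_\rho=g*\phi_{\zeta\rho},\qquad F_0=\sum_\rho\psi_\rho\, g_\rho.$$

Until $\zeta$ is fixed, the constants below do not depend on it. On the support of $\psi_\rho$, (18) gives $|g_\rho-g|\le C\zeta\sigma^3$ and $|\nabla^ig_\rho|\le C\sigma^2(\zeta\sigma)^{1-i}$ for $i=1,2,3$. The product rule and $\sum\psi_\rho=1$ then yield

$$|\nabla^3F_0|\le C\zeta^{-2},\qquad\Big|\nabla F_0-\sum\psi_\rho\nabla g_\rho\Big|\le C\zeta\sigma^2,\qquad\Big|\Delta F_0-\sum\psi_\rho\Delta g_\rho\Big|\le C\sigma.\tag{20}$$

We now show that smoothing can cancel the gradient only by producing negative curvature. Fix $x$ with $|x-z|>23$, and take $\pi$ as in (19). By (18),

$$H(\xi)=g(x)+\nabla\pi(x)\cdot\xi+C\sigma(x)|\xi|^2-g(x+\xi)$$

is convex and nonnegative on $B(0,c\sigma(x))$, and $H(0)=0$. Thus $0\le H(\xi)\le\xi\cdot\nabla H(\xi)$ almost everywhere on that ball. Since $-\nabla\phi_h$ points radially outward, for $h<c\sigma(x)$ we have

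$$|\nabla(H*\phi_h)(0)|\le\int H\,|\nabla\phi_h|\le-h\int\nabla H\cdot\nabla\phi_h=h\,\Delta(H*\phi_h)(0).$$

Apply this with $h=\zeta\rho\le3\zeta\sigma(x)$, average with the weights $\psi_\rho(x)$, and use (20). The result is $|\nabla F_0-\nabla\pi|\le3\zeta\sigma(C\sigma-\Delta F_0)$ at $x$. By (19), we can fix $\zeta$ so small that

$$|\nabla F_0|-3\zeta\sigma\,\Delta F_0\ge\tfrac12c_0\sigma^2\qquad\text{for }|x-z|>23.\tag{21}$$

It remains to insert a quadratic well. Recall that $\sigma=1$ on $B(z,30)$. Choose a smooth function $\beta$ on $[0,\infty)$ with $\beta'(t)=t$ on $[0,1]$, $\beta'>0$ on $(0,30)$, and $\beta=0$ on $[30,\infty)$. On $[24,30)$, let $\beta'(t)=\exp(-C'/(30-t))$, with $C'$ so large that

$$\beta''+\frac{n-1}{t}\beta'\le-\frac{\beta'}{3\zeta}.\tag{22}$$

Let $\chi$ be a fixed smooth cutoff that vanishes on $B(0,1)$ and equals $1$ outside $B(0,2)$. Define

$$F(x)=F_0(z)+\chi(x-z)\big(F_0(x)-F_0(z)\big)+K\beta(|x-z|).$$

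For a large constant $K$, we have $|\nabla F|\ge1$ when $1\le|x-z|\le24$. For $|x-z|\ge24$, (22) shows that (21) also holds for $F$. At a $\nu$-minimizer, its left side would be at most $\nu^2+3n\zeta\sigma\nu$, which is impossible for small $\nu$. This proves (b). The Lipschitz bound in (a) follows from (18) and (20).

### B.5 Locality and Growth

Let $Y(x)=\{x':|x'-x|\le400\sigma(x')\}$. The weights $\psi_\rho(x)$ use $\sigma$ only on $B(x,3\sigma(x))\subset Y(x)$. The corresponding convolutions use $g$ only on $B(x,\sigma(x))$.

Suppose a piece (17) is finite somewhere in the latter ball. Then $\sigma(p_t)\le23\sigma(p)$ and $\sigma(x)\le33\sigma(p)$. The segment $[p,q]$ thus lies within $186\sigma(p)$ of $x$, and hence in $Y(x)$. Therefore $F_0(x)$ is determined by the set $Y(x)$, the restriction of $\sigma$ to it, and the values of $f$ at its nodes.

Define $\sigma_x\le\sigma$ as in (13), using only steep pairs with $|p-x|\le406\rho$. A pair attaining $\sigma(x')$ has $\rho\ge\sigma(x')$ and $|p-x'|\le6\rho$. Hence $\sigma_x=\sigma$ on $Y(x)$, and

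$$Y(x)=\{x':|x'-x|\le400\sigma_x(x')\}.$$

By (14), these pairs and the values of $\sigma$ on $Y(x)$ involve only scales up to $\max\{1,|x-z|/9000\}$. For a node $p\in Y(x)$, the least admissible $\rho$ satisfies $\rho\le\sigma(p)$ and $|p-x|\le1600\rho$. If $\operatorname{dist}(x,X)<1$, all the required data therefore lie in $\Pi(X)$. Under the hypothesis of (c), $F=F_0$ at such points. This proves (c).

Finally, $F_0(x)$ is at least the minimum of $v$ over the nodes of $Y(x)$. For $|x|\ge10R$, these nodes satisfy $\sigma(p)\le|x|/8000$ and $|p|-R\ge0.8|x|$. Since $f(p)\ge(|p|-R)^3-R^3$, we get $F(x)\ge|x|^3/2$. On the other hand, $F(0)\le f(0)+C\sigma(0)^3\le CR^3$. This completes (a). □

## Appendix C. Proof of the Lower Bound

Throughout, $m\ge1$, $\gamma=\gamma(m)$, and $\mu$ is sufficiently small. Put $R=\nu/(MC_2\mu)$. With each landscape, associate the map

$$Q(\theta)=\frac{F(C_2R\,\theta)}{M(C_2R)^3}.\tag{23}$$

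A $\mu$-minimizer of $Q$ corresponds to a $\nu$-minimizer of $F$. By Lemma 2, $Q\in\mathcal Q_\mu$. Its only local minimizer is $\theta^*=z/(C_2R)$, near which it is quadratic with $H^*=(K/\nu)\mu I$. We work in the coordinate $x=C_2R\theta$.

### C.1 What the Controller Observes

The run on $[0,T]$ is determined by the map near at most $2T/\tau+2$ successively chosen sets, which we call *probes*.

For a sampled-data controller, the probes are the sampled points. For an event-triggered controller, the first probe is the origin. Suppose the run is known up to time $t'$, including any update at $t'$. The next probe is the part in $W$ of the arc that $\theta$ would follow during $[t',t'+\tau]$ without another update. By Definition 1, it determines the run until $t'+\tau$ or the next update, whichever comes first. The count follows from the dwell time.

Let $\Theta=1+\tau\max_i\omega_i$, and let $d=n-1-m\in\{0,1\}$ be the dimension of a probe. Each arc splits into at most $C\Theta$ subarcs that are monotone in every coordinate. Such a subarc meets a cube of side $\ell$ in a connected set of length at most $n\ell$. The part of a probe $X$ in that cube can therefore be covered by $C\Theta(\ell/h)^d$ balls of any radius $h\le\ell$.

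It follows that, for every cube $D$ of side $\ell\ge h\ge1$,

$$\operatorname{vol}\{x\in D:\operatorname{dist}(x,\Pi(X))\le11h\}\le C\Theta(\ln R)\,\ell^dh^{n-d}.\tag{24}$$

Indeed, stencil points of scale $\rho\le h$ lie within $Ch$ of $X$. Each of the at most $C\ln R$ larger scales contributes at most $C\Theta(1+\ell/\rho)^d$ points within $11h$ of $D$.

### C.2 Blocks and Free Regions

Let $\alpha=1/2$ if $m=1$, and $\alpha=1/3$ otherwise, so that $\alpha+1/m=1/\gamma$. For a large constant $C_*$ depending only on $n$, define

$$G=C_*\Theta\ln^2R,\qquad\rho_j=C_*G^{1/2}\,2^{\alpha j},\qquad r_j=(2^jG)^{1/m}\rho_j.$$

Let $J$ be the largest integer with $12\sqrt n\,r_J\le R$. Then $r_J\ge cR$. Since $\gamma(1/2+1/m)\le3/2$, we also have

$$N:=2^J\ge cR^\gamma G^{-3/2}.$$

For suitable $c_*$ and $\mu_0$, condition (8) implies $N\ge2T/\tau+2$. By repeating a probe if necessary, we may assume that there are exactly $N$ probes.

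The adversary stores their stencils in a stack. A *block of level $j$* is the union of $2^j$ consecutive stencils. Each new stencil is pushed as a block of level $0$. While the top two blocks have the same level, they are merged into one block of the next level. Every push or merge is called a *step*. Levels are nonincreasing from bottom to top, and each level occurs at most twice.

Each stack has a compact *free region*. For the empty stack, it is $B(0,R)$. Placing a level-$j$ block $\mathcal A$ on a stack with free region $\Omega$ gives the free region

$$\{b:\ B(b,\rho_j)\subset\Omega,\ \operatorname{dist}(b,\mathcal A)\ge\rho_j\}.\tag{25}$$

After a merge, the region is recomputed from the new stack by this rule. Since $2\sum_{i\le j}\rho_i\le10\rho_j$, the free region contains every $b$ such that

$$|b|\le R-10\rho_J\quad\text{and}\quad\operatorname{dist}(b,\mathcal A)\ge10\rho_j\ \text{ for each block }\mathcal A\text{ in the stack, of level }j.\tag{26}$$

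Let $\Omega_e$ denote the free region immediately *before* step $e$.

### C.3 Moving the Sink

**Lemma 3.** *One can choose a point $z_0$, and a point $z_e$ at each step $e$ without knowing later probes, with the following properties.*

*(a) After step $e$, each block in the stack is farther than $12\rho_j$ from $z_e$, where $j$ is its level.*

*(b) If step $e$ creates a block of level $j$, then $z_{e-1}$ and $z_e$ are joined in $\Omega_e$ by a path of length at most $Cr_j$.*

*(c) The last point can be placed at distance at least $cR$ from any two points specified before the last step.*

*The constant in (b) does not depend on $C_*$.*

*Proof.* In this proof, the constants $C$ do not depend on $C_*$. Give a level-$j$ block $\mathcal A$ the density $\rho_j^{-1}\mathbf 1\{\operatorname{dist}(\cdot,\mathcal A)\le11\rho_j\}$. Let $U_e$ be the sum of the densities in the stack after step $e$, with $U_0=0$. A push only adds density, and a merge loses at most a factor $2\cdot2^\alpha<3$. Hence

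$$U_{e-1}\le3U_e.\tag{27}$$

The *load* of a cube $D$ of side $\ell$ is $\ell^{1-n}\int_DU_e$. Put $\varepsilon=1/(C_*\ln R)$. By (24), a level-$j$ block with $r_j\le\ell$ contributes at most

$$C\Theta(\ln R)\,2^j(\rho_j/\ell)^m=C\varepsilon(r_j/\ell)^m.$$

Summing a geometric series, all blocks with $r_j\le\ell$ together contribute at most $C_3\varepsilon$, where $C_3$ depends only on $n$.

*Choice of the points.* Fix an integer $\kappa>2$ with $(\kappa-2)^n-2\cdot3^n\ge2\kappa^{n-1}$. We maintain nested cubes $D_0\supset\dots\supset D_I$ of sides $\ell_i=r_J\kappa^{-i}$, where $I$ is the first index with $\ell_I\le1$. The cube $D_0$ is centered at the origin. Each $D_{i+1}$ is one of the $(\kappa-2)^n$ grid subcubes of $D_i$ that do not touch its boundary. The initial choice is arbitrary, and $z_e$ is the center of $D_I$ after step $e$.

When a step creates a level-$j$ block, choose again all cubes with $\ell_i<r_j$, from largest to smallest. Each time, take an eligible subcube of least load. At the last step, which creates a block of level $J$, also exclude as choices for $D_1$ the at most $2\cdot3^n$ subcubes at distance less than $\ell_1$ from the specified points. This gives (c). In every case, the chosen cube has at most half the load of its parent.

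We claim that every $D_i$ always has load at most $2C_3\varepsilon$. For $D_0$, all blocks have $r_j\le\ell_0$. Assume the claim for $D_i$ at all times. Blocks that were already present when $D_{i+1}$ was last chosen contribute at most $C_3\varepsilon$ to its load. Blocks created since then have $r_j\le\ell_{i+1}$, and contribute at most another $C_3\varepsilon$. This proves the claim.

For $i<I$, we have $B(z_e,\ell_{i+1})\subset D_i$. Use the claim for radii up to $\ell_1$, and the direct load estimate for larger radii. We obtain

$$\int_{B(z_e,\ell)}U_e\le C\varepsilon\,\ell^{n-1}\qquad\text{for all }\ell\ge1.\tag{28}$$

*Proof of (a).* If a level-$j$ block were within $12\rho_j$ of $z_e$, the integral over $B(z_e,23\rho_j)$ would be at least $c\rho_j^{n-1}$. For large $C_*$, this contradicts (28). In particular, $U_e=0$ on $B(z_e,1)$.

*Proof of (b).* The smallest cube with $\ell_i\ge r_j$ is unchanged by the step. Thus $\ell:=|z_e-z_{e-1}|\le\sqrt n\,\kappa r_j$. If $\ell=0$, the constant path satisfies (26) by (a). Otherwise choose $p$ uniformly in $B(z_e,\ell)$. For $z\in\{z_{e-1},z_e\}$, polar coordinates give

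$$\mathbb E\int_{[z,p]}U_{e-1}\le C\int_{B(z,2\ell)}\frac{U_{e-1}(x)}{|x-z|^{n-1}}\,dx\le C\varepsilon\ln R=\frac C{C_*}.$$

The second inequality uses (27)–(28) on dyadic shells, and the vanishing of $U_{e-1}$ on $B(z,1)$.

For large $C_*$, some path $[z_{e-1},p]\cup[p,z_e]$ therefore has $U_{e-1}$-integral less than $1$. It starts farther than $12\rho_i$ from each level-$i$ block of the old stack. Coming within $10\rho_i$ of that block would contribute at least $1$ to the integral. The path also lies in $B(0,2\sqrt n\,r_J)$. By (26), it lies in $\Omega_e$, and its length is at most $3\ell$. □

### C.4 Earlier Observations Are Preserved

Let $\operatorname{dist}_\Omega$ denote shortest-path distance within $\Omega$, equal to $\infty$ when no path of finite length exists. For compact $\Omega$, the Arzelà–Ascoli theorem shows that this distance is lower semicontinuous and is attained when finite. Define

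$$L_e=\sum_{a=1}^e\operatorname{dist}_{\Omega_a}(z_{a-1},z_a),\qquad w_e=\operatorname{dist}_{\Omega_e}(\cdot,z_e)-L_e,\qquad\bar w_e=\min_{1\le a\le e}w_a.$$

Consider a sequence of steps that creates at most $2^{j+1-i}$ blocks of each level $i\le j+1$, and none of higher level. By Lemma 3(b), it increases $L$ by at most

$$C\sum_{i=0}^{j+1}2^{j+1-i}r_i\le CG^{1/m}\rho_0\,2^{3\alpha j}\le\tfrac14\rho_j^3.\tag{29}$$

For $m=1$, the sum is controlled by its last term, since $r_i$ grows as $2^{3i/2}$. For $m\ge2$, it is controlled by its first term, since $\alpha+1/m\le5/6$. The final inequality holds for large $C_*$ because $\rho_0^2=C_*^2G$. In particular, $L_e\le\rho_J^3\le R^3$ for all $e$.

The function $\bar w_e$ is a landscape with sink $z_e$. Its minimum is $\bar w_e(z_e)=-L_e$. To check the descent condition, suppose $\bar w_e(b)=w_a(b)<\infty$. Follow a shortest path from $b$ to $z_a$ in $\Omega_a$, and then the successive shortest paths to $z_{a+1},\dots,z_e$. After arclength $h$, the value of $\bar w_e$ is at most $\bar w_e(b)-h$. If $|b-z_e|>1$, we may take $h=1$.

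**Lemma 4.** *If $x$ belongs to a stencil pushed at step $e_1$, then the values $f(x)$ and $s(x)$ are the same for all landscapes $\bar w_e$ with $e\ge e_1$.*

*Proof.* Let $e>e_1$. Immediately before step $e$, that stencil belongs to a block $\mathcal A$, say of level $j$. Let $e_0\le e_1$ be the step at which the first stencil of $\mathcal A$ was pushed.

The stack before step $e_0$ is exactly the part of the present stack below $\mathcal A$, and that part has not changed in between. Hence $\Omega_a\subset\Omega_{e_0}$ for $e_0\le a\le e$. By (25), every $b\in\Omega_e$ satisfies

$$B(b,\rho_j)\subset\Omega_{e_0},\qquad|x-b|\ge\rho_j.$$

Steps $e_0,\dots,e$ push at most $2^{j+1}$ stencils, because otherwise $\mathcal A$ would already have been merged. Only step $e$ can create a block of level $j+1$, and none creates a higher one. Thus (29) gives $L_e-L_{e_0}\le\rho_j^3/4$.

Take $b$ with $w_e(b)<\infty$, and obtain $b'$ by moving from $b$ by $\rho_j$ toward $x$. Within $\Omega_{e_0}$, we can travel from $b'$ to $b$, then to $z_e$, and then back along the sink's path to $z_{e_0}$. Therefore

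$$w_{e_0}(b')\le w_e(b)+\rho_j+2(L_e-L_{e_0})<w_e(b)+\rho_j^3.$$

Also $|x-b'|^3\le|x-b|^3-\rho_j^3$. Adding the two inequalities gives

$$w_{e_0}(b')+|x-b'|^3<w_e(b)+|x-b|^3.$$

Thus including $w_e$ changes neither the minimum in (10) at $x$ nor its set of minimizers. □

### C.5 Completion of the Proof

When a probe arrives, the adversary pushes its stencil. It answers with the map (23) built from the current landscape $\bar w_e$, and then performs any pending merges.

Each point of a probe is within distance $1$ of its stencil. By Lemma 3(a), the current sink and all later sinks are farther than $12\rho_0-1>31$ from that probe. For small $\mu$, every probe lies in $B(0,R^2)$. Lemmas 4 and 2(c) therefore show that all later maps agree, near the probe, with the answer already given. By Definition 1, the simulated run on $[0,T]$ is the actual run of the controller on the final map.

Since $N=2^J\ge2$, the last step is a merge and occurs after the last answer. At that moment $\theta(T)$ and $\hat\theta(T)$ are already determined. Use Lemma 3(c) to place the final sink at distance at least $cR$ from both $C_2R\theta(T)$ and $C_2R\hat\theta(T)$. Dividing by $C_2R$ gives (9), with $c_n$ depending only on $n$ and $h_n=K/\nu$. This proves Theorem 2(ii) and the lower bound in Theorem 3. □
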